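\documentclass[11pt]{article}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=0.95in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cran}{\overline{\operatorname{ran}}\,}
\newcommand{\cdom}{\overline{\operatorname{dom}}\,}
\newcommand{\intr}{\operatorname{int}}
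\newcommand{\rec}{\operatorname{rec}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scal}[2]{\langle#1,#2\rangle}
\newcommand{\weakly}{\rightharpoonup}
\allowdisplaybreaks

\title{\textsf{The expected range of the Douglas--Rachford operator:\\
drift, stability and convergence of random iterations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the Douglas--Rachford algorithm is run on sampled data, every step applies a different operator, and these operators usually have no common fixed point. We show that the iteration is governed by one closed convex set $K$, the expectation of the ranges of the displacement maps. Our results hold for integrable stationary ergodic sequences of averaged mappings on a separable Hilbert space. First, the iterates satisfy $x_n/n\to-P_K(0)$ almost surely. The drift is thus explicit and unaffected by correlations between the steps. Second, either the iterates spend a vanishing fraction of time in every ball, or they approach a stationary orbit: weakly in probability in general, and almost surely in finite dimensions. Third, the latter alternative requires $0\in K$, and in finite dimensions it holds whenever $0\in\intr K$; we also give infinite-dimensional criteria. For Douglas--Rachford splitting we express $K$ through the domains and ranges of the data and determine the behaviour of the shadow sequence. Examples show that the hypotheses and the mode of convergence cannot be improved in several natural ways.
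\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H05, 47H09, 47H40; Secondary 37H12, 60F15, 90C15, 90C25.

\noindent{\bfseries Keywords:}
averaged mapping, Douglas--Rachford operator, ergodic theorem, minimal displacement vector, random iteration, range, stationary orbit.}

\section{Introduction}

In all that follows,
\begin{equation}
\boxed{\text{$X\neq\{0\}$ is a separable real Hilbert space.}}
\end{equation}
The Douglas--Rachford operator \cite{LM} of a pair of maximally monotone operators on $X$ is
\[
T_{A,B}=\Id-J_A+J_B(2J_A-\Id),\qquad\text{where }J_A=(\Id+A)^{-1}.
\]
A mapping $T\colon X\to X$ is \emph{averaged} if, for some $\kappa>0$ and all $x,y\in X$,
\begin{equation}\label{e:av}
\norm{Tx-Ty}^2+\kappa\norm{(\Id-T)x-(\Id-T)y}^2\le\norm{x-y}^2 .
\end{equation}
The operator $T_{A,B}$ is averaged with $\kappa=1$.

The iterates of one averaged mapping are governed by the set $\ran(\Id-T)$. Its closure is convex, and $-T^nx/n$ tends to the element of minimal norm in that closure \cite{Pazy}. If $0\in\ran(\Id-T)$, then $(T^nx)$ converges weakly; if not, then $\norm{T^nx}\to\infty$ \cite{BBR}. For $T_{A,B}$ the range was described by Bauschke, Hare and Moursi \cite{BHM} in finite dimensions, and by Moursi \cite{Moursi} in general. A monotone operator $A$ is called \emph{$3^*$ monotone} \cite{BH} if $\inf\{\scal{a-y}{a^*-y^*}\mid a^*\in Aa\}>-\infty$ for all $y\in\dom A$ and $y^*\in\ran A$. Subdifferentials have this property.

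\begin{fact}[Moursi {\cite[Theorem~2.5]{Moursi}}]\label{f:moursi}
If $A$ and $B$ are maximally monotone and $3^*$ monotone, then $\cran(\Id-T_{A,B})=\overline{D\cap R}$, where $D=\dom A-\dom B$ and $R=\ran A+\ran B$.
\end{fact}

This formula uses only the domains and ranges of the data. That suggests that its consequences might survive when the data change from one step to the next, as in stochastic and online splitting methods (see, e.g., \cite{SBH}). To study this question, let $\theta$ be an invertible ergodic measure-preserving transformation of a probability space $(\Omega,\mathcal F,\PP)$. Our standing assumption is that
\begin{equation}\label{e:standing}
\boxed{\begin{gathered}
\text{the mappings $T_\omega$, $\omega\in\Omega$, satisfy \eqref{e:av} with a common $\kappa>0$,}\\
\text{$\omega\mapsto T_\omega x$ is measurable for every $x\in X$, and $\EE\norm{T_\omega0}<\infty$.}
\end{gathered}}
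\end{equation}
We fix $x_0\in X$, abbreviate $T_n=T_{\theta^n\omega}$, and consider the iteration
\begin{equation}
\boxed{x_{n+1}=T_nx_n.}
\end{equation}
Cyclic, independent and stationary ergodic Markovian sampling are all covered. By the \emph{independent case} we mean that $\theta$ is the shift on a product space $(S^{\ZZ},\nu^{\otimes\ZZ})$ and that $T_\omega$ depends only on the coordinate $\omega_0$.

Put $M_\omega=\Id-T_\omega$ and $K_\omega=\cran M_\omega$. A \emph{selection} is an integrable random vector $w$ with $w(\omega)\in K_\omega$ almost surely (a.s.). The set of means of selections is denoted by $\EE[K_\omega]$, and likewise for other random sets. Our main objects are the closed convex set and the vector
\begin{equation}
\boxed{K=\overline{\EE[K_\omega]}\qquad\text{and}\qquad v=P_K(0).}
\end{equation}
The role of a fixed point is played by a \emph{stationary orbit}, i.e., a random vector $z$ such that $z(\theta\omega)=T_\omega z(\omega)$ a.s. No integrability is required of $z$. We say that $(x_n)$ \emph{escapes} if
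\begin{equation}\label{e:escape}
(\forall r>0)\qquad\frac1N\sum_{n<N}\PP(\norm{x_n}\le r)\to0 .
\end{equation}

Parts of the picture are known. For finitely many averaged mappings, Bauschke and Moursi \cite{BM20}, continuing \cite{B03}, computed the closure of the displacement range of the composition. This settles the drift for cyclic sampling. For ergodic sequences of nonexpansive mappings, the theorem of Karlsson and Margulis \cite{KM} gives convergence of the reversed products $T_0\cdots T_{n-1}x_0/n$, but no formula for the limit. Bae, Park and Ryu \cite{BPR} found the drift in a different model, that of independent coordinate updates of a single operator. Stationary orbits are classically obtained from order properties, as in Loynes's theorem on queues \cite{Loynes}, or from contraction on average \cite{Elton,DF,FMP}. Averaged mappings need have neither. In the independent case, Hermer, Luke and Sturm \cite{HLS} proved convergence in distribution for averaged mappings on $\RR^d$, provided that an invariant measure exists.

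\emph{Contribution.} Under \eqref{e:standing} alone we prove the following.
\begin{enumerate}
\item \emph{Drift} (Theorem~\ref{t:drift}). We have $x_n/n\to-v$ a.s. Moreover, $v$ is the minimal displacement vector of the mean operator $\bar T=\EE T_\omega$. So the drift of the random product depends only on the law of one factor.
\item \emph{Convergence} (Theorems~\ref{t:dich} and~\ref{t:conv}). Either $(x_n)$ escapes, or a stationary orbit $z$ exists. In the second case $x_n-z\circ\theta^n$ converges weakly in probability, and a.s.\ if $\dim X<\infty$. This turns the convergence in distribution of \cite{HLS} into pathwise convergence, and it extends to dependent data and to infinite dimensions.
\item \emph{Stability} (Theorem~\ref{t:stab}). A stationary orbit can exist only if $0\in K$. One does exist if $0\in\intr K$ and $\dim X<\infty$. Two further criteria apply in infinite dimensions.
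\end{enumerate}
For Douglas--Rachford splitting of $3^*$ monotone operators, $K$ is the closed expectation of the set in Fact~\ref{f:moursi}. Our main tool is a convex function $G_T$ which records the action of $T$ near infinity, detects $\cran(\Id-T)$, and behaves subadditively under composition.

\emph{Organization and notation.} Section~\ref{s:2} is deterministic and introduces $G_T$. Section~\ref{s:3} identifies the drift and, in the independent case, the fluctuations. Stationary orbits are the subject of Section~\ref{s:4}. Section~\ref{s:5} returns to Douglas--Rachford splitting. Unexplained notation is as in \cite{BC}; in particular, $\sigma_C$ is the support function of $C$. We fix a dense sequence $(q_i)$ in $X$. The suprema and infima over $X$ that occur below can be restricted to countable sets, so they are measurable in $\omega$. Invariant null sets are discarded without comment.

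\section{The range of $\Id-T$ seen from infinity}\label{s:2}

In this section $T$ satisfies \eqref{e:av} and $M=\Id-T$. Then $M$ is monotone and continuous, hence maximally monotone, and
\begin{equation}\label{e:triv}
\norm{Tx}\le\norm x+\norm{T0}.
\end{equation}
Our first lemma is a quantitative form of the known fact that $M$ is $3^*$ monotone.

\begin{lemma}\label{l:key}
For all $x,y,p\in X$,
\[
\norm{Tx+My-p}^2\le\norm{x-p}^2+\kappa^{-1}\norm{y-p}^2 .
\]
In particular, taking $p=My$,
\begin{equation}\label{e:key}
\norm{Tx}^2\le\norm{x-My}^2+\kappa^{-1}\norm{Ty}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $d=Mx-My$. Then $Tx+My=x-d$, and \eqref{e:av} reads $(1+\kappa)\norm d^2\le2\scal{x-y}{d}$. Therefore
\begin{align*}
\norm{x-d-p}^2-\norm{x-p}^2&=\norm d^2-2\scal{x-y}d-2\scal{y-p}d\\
&\le-\kappa\norm d^2-2\scal{y-p}d\le\kappa^{-1}\norm{y-p}^2.\qedhere
\end{align*}
\end{proof}

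Define
\begin{equation}
\boxed{G_T(w)=\limsup_{\norm x\to\infty}\big(\norm{Tx+w}-\norm x\big)\in[-\infty,+\infty[\,.}
\end{equation}
This function is convex, and $G_T(w)\le G_T(w')+\norm{w-w'}$.

\begin{proposition}\label{p:G}
Let $w\in X$. Then:
\begin{enumerate}
\item $G_T(w)\le0$ if and only if $w\in\cran M$.
\item If $w\in\intr\ran M$, then $G_T(w)<0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): Lemma~\ref{l:key} with $p=0$ gives $G_T(My)\le0$ for all $y$. Hence $G_T\le0$ on $\cran M$. Conversely, for $\varepsilon>0$ let $x_\varepsilon$ be the fixed point of the contraction $(T+w)/(1+\varepsilon)$. Then
\begin{equation}\label{e:tikh}
Mx_\varepsilon=w-\varepsilon x_\varepsilon\qquad\text{and}\qquad
\varepsilon\norm{x_\varepsilon}=\norm{Tx_\varepsilon+w}-\norm{x_\varepsilon}.
\end{equation}
If $w$ is at distance $\delta>0$ from $\ran M$, then $\varepsilon\norm{x_\varepsilon}\ge\delta$. Letting $\varepsilon\downarrow0$ shows that $G_T(w)\ge\delta$.

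(ii): The maximally monotone operator $M^{-1}$ is locally bounded on the interior of its domain \cite[Chapter~21]{BC}. Thus there are $\rho,\beta>0$ such that
\begin{equation}\label{e:locbdd}
\text{for every unit vector $u$ there is $y_u$ with $My_u=w+\rho u$ and $\norm{y_u}\le\beta$.}
\end{equation}
Use Lemma~\ref{l:key} with $u=x/\norm x$, $y=y_u$ and $p=\rho u$. It gives $\norm{Tx+w}^2\le(\norm x-\rho)^2+\kappa^{-1}(\beta+\rho)^2$, whence $G_T(w)\le-\rho$.
\end{proof}

Far from the origin, an averaged mapping cannot turn a vector without shortening it by a large amount. This is why the right-hand side of the next estimate does not depend on the order of the factors.

\begin{proposition}\label{p:comp}
Let $S_1,\dots,S_L$ be averaged mappings and let $F\subseteq X^L$ be finite and nonempty. Then
\[
G_{S_L\cdots S_1}(0)\le\sup_{\norm u=1}\ \min_{(w_k)\in F}\ \sum_{k=1}^L\big(G_{S_k}(w_k)-\scal u{w_k}\big).
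\]
\end{proposition}

\begin{proof}
We may assume that the left-hand side is finite. Choose $x_j^0$ with $\norm{x_j^0}\to\infty$ such that, with $x_j^k=S_kx_j^{k-1}$, the difference $\norm{x_j^L}-\norm{x_j^0}$ tends to $G_{S_L\cdots S_1}(0)$ as $j\to\infty$. By \eqref{e:triv}, each of the $L$ increments $\norm{x_j^k}-\norm{x_j^{k-1}}$ is bounded above. Their sum converges, so each is bounded. Now \eqref{e:av} with $y=0$ yields, for some $\kappa_k>0$,
\[
\kappa_k\norm{x_j^{k-1}-x_j^k+S_k0}^2\le\norm{x_j^{k-1}}^2-\norm{x_j^k-S_k0}^2=O(\norm{x_j^0}).
\]
Hence $x_j^k/\norm{x_j^k}-u_j\to0$ for every $k$, where $u_j=x_j^0/\norm{x_j^0}$. For each fixed $w$ it follows that $\norm{x_j^k+w}=\norm{x_j^k}+\scal{u_j}w+o(1)$. Consequently, for $(w_k)\in F$,
\begin{align*}
\norm{x_j^L}-\norm{x_j^0}
&=\sum_{k=1}^L\big(\norm{S_kx_j^{k-1}+w_k}-\norm{x_j^{k-1}}-\scal{u_j}{w_k}\big)+o(1)\\
&\le\sum_{k=1}^L\big(G_{S_k}(w_k)-\scal{u_j}{w_k}\big)+o(1).
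\end{align*}
Here each $G_{S_k}(w_k)$ is finite because the increments are bounded. Minimize over the finite set $F$ and let $j\to\infty$.
\end{proof}

\section{The set $K$ and its minimal norm vector}\label{s:3}

From now on \eqref{e:standing} is in force, and we write $G_\omega=G_{T_\omega}$ and $M_n=\Id-T_n$. By Jensen's inequality, the mean operator $\bar Tx=\EE T_\omega x$ satisfies \eqref{e:av}. Item~(i) below is a standard property of set-valued expectations.

\begin{proposition}\label{p:K}\
\begin{enumerate}
\item $\sigma_K(u)=\EE\,\sigma_{K_\omega}(u)$ for every $u\in X$.
\item $K=\cran(\Id-\bar T)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): The inequality ``$\le$'' is immediate. Let $w^m(\omega)$ be the first of the vectors $M_\omega q_1,\dots,M_\omega q_m$ at which $\scal u\cdot$ is largest. Then $w^m$ is a selection and $\scal u{w^m(\omega)}\uparrow\sigma_{K_\omega}(u)$. Monotone convergence gives ``$\ge$''.

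(ii): We have $x-\bar Tx=\EE M_\omega x\in K$. Conversely, let $w$ be a selection. Then
\[
\norm{\bar Tx+\EE w}-\norm x\le\EE\big(\norm{T_\omega x+w}-\norm x\big),
\]
and the integrand is at most $\norm{T_\omega0}+\norm w$. Fatou's lemma and Proposition~\ref{p:G}(i) give $G_{\bar T}(\EE w)\le\EE G_\omega(w)\le0$. The same proposition then yields $\EE w\in\cran(\Id-\bar T)$.
\end{proof}

Besides Birkhoff's theorem we need two classical results.

\begin{fact}\label{f:erg}\
\begin{enumerate}
\item {\rm(Mean ergodic theorem.)} If $w$ is an integrable random vector in a separable Hilbert space, then $\EE\norm{\frac1L\sum_{k<L}w\circ\theta^k-\EE w}\to0$.
\item {\rm(Kingman \cite{Kingman}.)} If the random variables $a_n\ge0$ are integrable and $a_{n+m}\le a_n+a_m\circ\theta^n$, then $a_n/n$ converges to a constant a.s.\ and in $L^1$.
\end{enumerate}
\end{fact}

By \eqref{e:triv}, item (ii) applies to $a_n=\norm{T_{n-1}\cdots T_00}$, which differs from $\norm{x_n}$ by at most $\norm{x_0}$. So there is a constant $\ell\ge0$ with
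\begin{equation}\label{e:ell}
\norm{x_n}/n\to\ell\quad\text{a.s.\ and in $L^1$.}
\end{equation}
The next proposition will yield both the drift and the stability criterion. Its proof feeds Proposition~\ref{p:comp} into a drift argument of Foster's type \cite{Foster}.

\begin{proposition}\label{p:main}
For $1\le i\le m$, let $w^i\colon\Omega\to X$ and $g^i\colon\Omega\to\RR$ be integrable, with $G_\omega(w^i(\omega))\le g^i(\omega)$ a.s. If $(x_n)$ escapes, then
\[
0\le\ell\le\gamma:=\sup_{\norm u=1}\ \min_{1\le i\le m}\big(\EE g^i-\scal u{\EE w^i}\big).
\]
\end{proposition}

\begin{proof}
Fix $L\ge1$, write $\Pi_\omega=T_{L-1}\cdots T_0$, and put
\[
\eta=L\gamma+\sum_{i=1}^m\Big(\Big|\sum_{k<L}(g^i\circ\theta^k-\EE g^i)\Big|+\Big\|\sum_{k<L}(w^i\circ\theta^k-\EE w^i)\Big\|\Big),
\qquad
\zeta=|\eta|+\sum_{k<L}\norm{T_k0}.
\]
Apply Proposition~\ref{p:comp} to the $m$ tuples $(w^i(\theta^k\omega))_{k<L}$. It gives $G_{\Pi_\omega}(0)\le\eta(\omega)$ a.s. Hence the random variables
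\[
\xi_r=\max\Big\{\eta,\ \sup_{\norm x>r}\big(\norm{\Pi_\omega x}-\norm x\big)\Big\}
\]
decrease to $\eta$ as $r\to\infty$. They satisfy $\eta\le\xi_r\le\zeta$ by \eqref{e:triv}, so $\EE\xi_r\to\EE\eta$.

Since $x_{n+L}=\Pi_{\theta^n\omega}x_n$, we have
\[
\norm{x_{n+L}}-\norm{x_n}\le\xi_r\circ\theta^n+(\zeta\circ\theta^n)\mathbf 1_{\{\norm{x_n}\le r\}} .
\]
Thus, for every $t>0$,
\[
\EE\norm{x_{n+L}}-\EE\norm{x_n}\le\EE\xi_r+t\,\PP(\norm{x_n}\le r)+\EE(\zeta-t)^+.
\]
Average over $n<N$ and let $N\to\infty$. The left-hand side telescopes and tends to $L\ell$ by \eqref{e:ell}. In view of \eqref{e:escape}, we get $L\ell\le\EE\xi_r+\EE(\zeta-t)^+$. Letting $t,r\to\infty$ gives $L\ell\le\EE\eta$. Finally, $\EE\eta=L\gamma+o(L)$ as $L\to\infty$, by Fact~\ref{f:erg}(i).
\end{proof}

\begin{theorem}[the drift]\label{t:drift}
We have $x_n/n\to-v$ a.s.\ and in $L^1$.
\end{theorem}

\begin{proof}
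We first show that $\ell\le\norm v$. We may assume that $\ell>0$, in which case $(x_n)$ escapes. Let $w$ be a selection. By Proposition~\ref{p:G}(i), Proposition~\ref{p:main} applies with $m=1$, $w^1=w$ and $g^1=0$. It gives $\ell\le\norm{\EE w}$. Taking the infimum over $w$ yields $\ell\le\norm v$.

Next put $\mu(\omega)=\inf\scal v{K_\omega}$. By Proposition~\ref{p:K}(i) and the projection theorem, $\mu$ is integrable and $\EE\mu=\inf\scal vK=\norm v^2$. Moreover,
\begin{equation}\label{e:lower}
\scal v{x_k-x_{k+1}}=\scal v{M_kx_k}\ge\mu\circ\theta^k .
\end{equation}
Summing and using Birkhoff's theorem, we obtain $\limsup\scal v{x_n/n}\le-\norm v^2$ a.s. Therefore
\[
\limsup\norm{x_n/n+v}^2\le\ell^2-2\norm v^2+\norm v^2\le0\quad\text{a.s.}
\]
Convergence in $L^1$ follows, since $(\norm{x_n}/n)$ is uniformly integrable by \eqref{e:ell}.
\end{proof}

The theorem is false for mappings that are merely nonexpansive.

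\begin{example}
On $X=\RR$, alternate the reflectors $x\mapsto-x$ and $x\mapsto1-x$, so that $\Omega$ has two points. Then $K=\RR$ and $v=0$. Starting with the first reflector, however, we get $x_{2n}=x_0+n$ and $x_{2n+1}=-x_0-n$. So $(x_n/n)$ does not converge.
\end{example}

With independence and second moments, $\norm{x_n}$ is an ordinary random walk up to a logarithmic error.

\begin{proposition}[fluctuations]\label{p:clt}
Consider the independent case. Suppose that there are a square-integrable selection $w$ and an integrable $\tau\ge0$, both depending only on $\omega_0$, such that $\EE w=v$ and, a.s.,
\begin{equation}\label{e:gap}
(\forall x\in X)\qquad\norm{T_\omega x}^2\le\norm{x-w(\omega)}^2+\tau(\omega).
\end{equation}
Put $\beta=\EE\tau+\EE\norm{w-v}^2$. Then:
\begin{enumerate}
\item $\EE\norm{x_n+nv}^2\le\norm{x_0}^2+\beta n$.
\item If $v\ne0$ and $e=v/\norm v$, then $\EE\big|\norm{x_n}-\sum_{k<n}\scal e{w\circ\theta^k}\big|=O(\log n)$. In particular, $(\norm{x_n}-n\norm v)/\sqrt n$ converges in distribution to a centred normal law with variance $\operatorname{Var}\scal ew$.
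\end{enumerate}
\end{proposition}

By \eqref{e:key}, the hypotheses hold if $v\in\ran(\Id-\bar T)$ and $\EE\norm{T_\omega0}^2<\infty$; see also Example~\ref{ex:feas}.

\begin{proof}
Since $x_n$ is independent of $w\circ\theta^n$, \eqref{e:gap} and \eqref{e:lower} give
\begin{equation}\label{e:two}
\EE\norm{x_{n+1}}^2\le\EE\norm{x_n-v}^2+\beta
\qquad\text{and}\qquad
\EE\scal v{x_{n+1}}\le\EE\scal v{x_n-v}.
\end{equation}
(i): Add $2(n+1)$ times the second inequality to the first, and add $(n+1)^2\norm v^2$ to both sides. The result is $\EE\norm{x_{n+1}+(n+1)v}^2\le\EE\norm{x_n+nv}^2+\beta$.

(ii): By \eqref{e:two}, the numbers $r_n=(\EE\norm{x_n}^2)^{1/2}$ satisfy $r_{n+1}^2\le(r_n+\norm v)^2+\beta$. Induction gives
\[
r_n\le\norm{x_0}+n\norm v+\frac{\beta}{2\norm v}\sum_{k=1}^n\frac1k .
\]
We have $\scal vw\ge\mu$, and the two sides have equal means. So $\scal vw=\mu$ a.s. By \eqref{e:lower}, the random variable $\norm{x_n}+\norm{x_0}-\sum_{k<n}\scal e{w\circ\theta^k}$ is therefore nonnegative. Its mean is at most $r_n+\norm{x_0}-n\norm v=O(\log n)$. The classical central limit theorem now gives the last assertion.
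\end{proof}

\section{Stationary orbits}\label{s:4}

We begin with a random counterpart of the principle that a nonexpansive mapping with a bounded orbit has a fixed point. The last step of the proof uses Edelstein's asymptotic centre \cite{Edelstein}. For translations, the statement is related to the characterization of coboundaries by Moore and Schmidt \cite{MS}.

\begin{theorem}[dichotomy]\label{t:dich}
A stationary orbit exists if and only if $(x_n)$ does not escape. In that case $(x_n)$ is bounded in probability.
\end{theorem}

\begin{proof}
If $z$ is a stationary orbit, then $\norm{x_n}\le\norm{z\circ\theta^n}+\norm{x_0-z}$. So $(x_n)$ is bounded in probability and does not escape.

Suppose now that $(x_n)$ does not escape. The vector $u_n=x_n\circ\theta^{-n}$ has the same law as $x_n$, and $u_{n+1}(\theta\omega)=T_\omega u_n(\omega)$. Choose $r,\delta>0$ and $N_j\uparrow\infty$ with $N_j^{-1}\sum_{n<N_j}\PP(\norm{u_n}\le r)\ge4\delta$. Define
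\[
\Phi_j(\omega,p)=\frac1{N_j}\sum_{n<N_j}\Big(1-\frac{\norm{u_n(\omega)-p}}{2r}\Big)^+\in[0,1].
\]
These functions have four properties:
\begin{enumerate}[(a)]
\item $\Phi_j(\omega,\cdot)$ is Lipschitz with constant $1/(2r)$;
\item $\EE\Phi_j(\cdot,0)\ge2\delta$;
\item $\sum_i\Phi_j(\omega,p_i)\le1$ for finitely many points $p_i$ at mutual distances at least $4r$;
\item $\Phi_j(\theta\omega,T_\omega p)\ge\Phi_j(\omega,p)-1/N_j$, because $T_\omega$ is nonexpansive.
\end{enumerate}
The sequence $j\mapsto(2^{-i}\Phi_j(\cdot,q_i))_i$ is bounded in $L^2(\Omega;\ell^2)$. By weak compactness and Mazur's lemma, suitable convex combinations of its tails converge in norm, and a subsequence of these converges a.s. By (a), for almost every $\omega$ the corresponding combinations of the $\Phi_j(\omega,\cdot)$ converge at every point of $X$. Their limit $\Phi$ satisfies (a)--(c), and it satisfies (d) without the error term.

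Set $Z_\omega=\{p\mid\Phi(\omega,p)>\delta\}$. This set is open by (a) and bounded by (c), and $T_\omega Z_\omega\subseteq Z_{\theta\omega}$ by (d). The event $\{Z_\omega\ne\varnothing\}$ has positive probability by (b), and $\theta$ maps it into itself. By ergodicity it has probability one. Let $q(\omega)$ be the first $q_i$ in $Z_\omega$, and put
\[
s_n(\omega)=T_{-1}\cdots T_{-n}\,q(\theta^{-n}\omega)\in Z_\omega,
\qquad
F_\omega(p)=\limsup_n\norm{s_n(\omega)-p}^2 .
\]
The function $F_\omega-\norm\cdot^2$ is convex and Lipschitz. So $F_\omega$ attains its minimum $\varrho(\omega)$ at a unique point $z(\omega)$, and $\norm{p-z(\omega)}^2\le F_\omega(p)-\varrho(\omega)$ for all $p$. Since $\varrho(\omega)=\inf_iF_\omega(q_i)$, this inequality shows that $z$ is measurable.

From $s_{n+1}(\theta\omega)=T_\omega s_n(\omega)$ we get
\[
\varrho(\theta\omega)\le F_{\theta\omega}(T_\omega z(\omega))\le F_\omega(z(\omega))=\varrho(\omega).
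\]
As $\varrho\circ\theta$ and $\varrho$ have the same law, equality holds a.s. Uniqueness of the minimizer gives $T_\omega z(\omega)=z(\theta\omega)$.
\end{proof}

\begin{theorem}[stability]\label{t:stab}\
\begin{enumerate}
\item If a stationary orbit exists, then $0\in K$.
\item A stationary orbit exists under each of the following conditions:
\begin{enumerate}[\rm(a)]
\item $0\in\intr K$ and $\dim X<\infty$;
\item $0\in\intr K$, and $\intr\ran M_\omega\ne\varnothing$ on a set of positive probability;
\item $0\in\intr\ran(\Id-\bar T)$, and we are in the independent case.
\end{enumerate}
\item In the independent case, suppose that $\sigma_K(u)=0$ for some $u$ such that $\sigma_{K_\omega}(u)$ is not a.s.\ zero. Then there is no stationary orbit.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): By Theorem~\ref{t:dich}, $x_n/n\to0$ in probability. Hence $v=0$ by Theorem~\ref{t:drift}.

(ii): By Theorem~\ref{t:dich}, it suffices to assume that $(x_n)$ escapes and to reach a contradiction.

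(a): Let $e_1,\dots,e_d$ be an orthonormal basis, and choose $\rho>0$ such that the $2d$ points $\pm2\rho e_k$ lie in $K$. Pick selections $w^1,\dots,w^{2d}$ whose means are within $\rho/\sqrt d$ of these points. For every unit vector $u$, some $i$ satisfies $\scal u{\EE w^i}\ge\rho/\sqrt d$. Proposition~\ref{p:main} with $g^i=0$ now gives $0\le-\rho/\sqrt d$, which is false.

(b): By Proposition~\ref{p:G}(ii), there are an index $i$ and $\rho>0$ such that $\Lambda=\{\omega\mid G_\omega(q_i)\le-\rho\}$ has positive probability. Let $w'=q_i$ on $\Lambda$ and $w'=M_\omega0$ elsewhere. Then $G_\omega(w')\le-\rho\mathbf 1_\Lambda$. Choose $t\in\left]0,1\right[$ with $-t\,\EE w'/(1-t)\in K$. There is then a selection $w''$ such that $w=tw'+(1-t)w''$ satisfies $\norm{\EE w}<t\rho\,\PP(\Lambda)$. By convexity, $G_\omega(w)\le-t\rho\mathbf 1_\Lambda$. Proposition~\ref{p:main} gives $0\le\norm{\EE w}-t\rho\,\PP(\Lambda)$, which is false.

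(c): Apply \eqref{e:locbdd} to $\bar T$ and $w=0$ to obtain $\rho$, $\beta$ and the points $y_u$. Let $x\ne0$ and $u=x/\norm x$, and put $\zeta=2\beta+\norm{T_\omega0}$. Both $\norm{M_\omega y_u}$ and $\norm{T_\omega y_u}$ are at most $\zeta$. We use \eqref{e:key} together with $s-t\le(s^2-t^2)/(2t)$ for $t>0$, and also \eqref{e:triv}, to get
\[
\norm{T_\omega x}-\norm x+\scal u{M_\omega y_u}\le\min\Big\{\frac{(1+\kappa^{-1})\zeta^2}{2\norm x},\,2\zeta\Big\}.
\]
Now $\EE\scal u{M_\omega y_u}=\rho$. By dominated convergence, there is $r$ such that $\EE\norm{T_\omega x}-\norm x\le-\rho/2$ whenever $\norm x>r$. Since $T_n$ and $x_n$ are independent,
\[
\EE\norm{x_{n+1}}-\EE\norm{x_n}\le-\rho/2+(\rho/2+\EE\zeta)\,\PP(\norm{x_n}\le r).
\]
Averaging over $n$ gives $\ell\le-\rho/2$, contrary to $\ell\ge0$.

(iii): By Proposition~\ref{p:K}(i), $s(\omega)=\sigma_{K_\omega}(u)$ is integrable with mean zero. Suppose that $z$ is a stationary orbit. Then $z-z\circ\theta\in K_\omega$, so $h=s-\scal u{z-z\circ\theta}\ge0$. The ergodic averages of $h$ tend to zero in probability, because the second term telescopes. Birkhoff's theorem forces $h=0$ a.s. Therefore the random walk $\sum_{k<n}s\circ\theta^k=\scal u{z-z\circ\theta^n}$ is bounded in probability. If $\varphi$ is the characteristic function of $s$, it follows that $\inf_n|\varphi(t)|^n>0$ for all small $t$. So $|\varphi|=1$ near zero. This makes $s$ a.s.\ constant, hence zero, contrary to the assumption.
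\end{proof}

\begin{remark}
Let $W$ be the set of $w\in X$ for which the mappings $w+T_\omega$ have a stationary orbit. If $\Omega$ is a single point, then $W=\ran(\Id-T)$. Replacing $T_\omega$ by $w+T_\omega$ replaces $K$ by $K-w$. So in finite dimensions Theorem~\ref{t:stab} gives
\[
\intr K\subseteq W\subseteq K,
\]
whatever the correlations between the steps. Membership of boundary points cannot be decided from $K$ alone, since $\ran(\Id-T)$ may or may not be closed.
\end{remark}

The second halves of conditions (a)--(c) cannot be dropped, even if $\bar T$ is a contraction.

\begin{example}
Let $X=\ell^2$. Take distinct odd primes $N_j$ with $\sum_j1/N_j<\infty$. Equip $\Omega=\prod_j\{0,\dots,N_j-1\}$ with the product of the uniform measures, and let $\theta$ add $1$ modulo $N_j$ in the $j$th coordinate, for every $j$. This group rotation is ergodic by the Chinese remainder theorem. Define
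\[
(T_\omega x)_j=\begin{cases}1,&\omega_j=0,\\ x_j,&0<\omega_j<N_j/2,\\ 0,&\omega_j>N_j/2.\end{cases}
\]
Then $\EE\norm{T_\omega0}^2=\sum_j1/N_j<\infty$, and $T_\omega$ is a.s.\ the projector onto a closed affine subspace. The mean $\bar T$ is $\frac12$-Lipschitz, so $\ran(\Id-\bar T)=K=X$. Yet a stationary orbit would satisfy $z(\omega)_j=1$ whenever $0<\omega_j<N_j/2$. These events are independent and have probability at least $1/3$, so a.s.\ infinitely many of them occur. Hence there is no stationary orbit in $\ell^2$.
\end{example}

We now show that stationary orbits attract the iterates. We write ``$y_n\weakly y$ in probability'' if $\scal e{y_n-y}\to0$ in probability for every $e\in X$.

\begin{theorem}[convergence]\label{t:conv}
Let $z$ be a stationary orbit. Put $z_n=z\circ\theta^n$ and $C=\{p\in X\mid z+p\text{ is a stationary orbit}\}$. Then $C$ is closed and convex, and every stationary orbit is a.s.\ equal to $z+p$ for some $p\in C$. Moreover, there is a random vector $c$ with values in $C$ such that:
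\begin{enumerate}
\item $\sum_n\norm{M_nx_n-M_nz_n}^2<\infty$ a.s.
\item $x_n-z_n\weakly c$ in probability.
\item If $\dim X<\infty$, then $x_n-z_n\to c$ a.s.
\item In the independent case, $\scal e{x_n}$ converges in distribution to $\scal e{z+\tilde c}$ for every $e\in X$, where $\tilde c$ is a copy of $c$ independent of $z$.
\end{enumerate}
\end{theorem}

\begin{proof}
Define $H_\omega y=M_\omega(z(\omega)+y)-M_\omega z(\omega)$ and $H_n=H_{\theta^n\omega}$. The mapping $\Id-H_\omega$ satisfies \eqref{e:av} and fixes $0$. In particular, $H_\omega$ is monotone and $2$-Lipschitz, its zero set is closed and convex, and $\norm{H_\omega y}^2\le2\scal y{H_\omega y}$. We have $p\in C$ if and only if $H_\omega p=0$ a.s. So $C$ is closed and convex. By the last inequality, $C$ is the zero set of $\bar H=\EE H_\omega$. This operator is monotone and continuous, hence maximally monotone.

If $z+y$ is another stationary orbit, then $\norm{y\circ\theta}^2+\kappa\norm{y\circ\theta-y}^2\le\norm y^2$. Since $\norm{y\circ\theta}$ and $\norm y$ have the same law, $y\circ\theta=y$ a.s. By ergodicity, $y$ is constant.

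(i): The vectors $y_n=x_n-z_n$ satisfy $y_{n+1}=y_n-H_ny_n$. Hence $\norm{y_{n+1}}^2+\kappa\norm{H_ny_n}^2\le\norm{y_n}^2$, and we sum over $n$.

(ii): Since $C$ is separable, a.s.\ every $H_n$ vanishes on all of $C$. Thus $(y_n)$ is a.s.\ Fej\'er monotone with respect to $C$. By \cite[Proposition~5.7]{BC}, $P_Cy_n$ converges strongly to some $c\in C$. If $y\in C$ is a weak cluster point of $(y_n)$, we may pass to the limit in $\scal{y-P_Cy_n}{y_n-P_Cy_n}\le0$ and get $y=c$.

Fix $q\in X$ and $L\ge1$. By monotonicity, $\scal{y_k-q}{H_kq}\le\scal{y_k-q}{H_ky_k}$, and the right-hand side tends to zero a.s.\ by (i). Also $\norm{H_kq}\le2\norm q$, and $y_{n+k}-y_n\to0$ for each fixed $k$. Hence
\[
\varepsilon_n:=\Big\langle y_n-q,\frac1L\sum_{k<L}H_{n+k}q\Big\rangle^{+}\to0\quad\text{a.s.}
\]
With $\Delta_L=\norm{\bar Hq-\frac1L\sum_{k<L}H_kq}$, we obtain
\[
\scal{y_n-q}{\bar Hq}\le\varepsilon_n+(\norm{y_0}+\norm q)\,\Delta_L\circ\theta^n .
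\]
The law of $\Delta_L\circ\theta^n$ does not depend on $n$, and $\EE\Delta_L\to0$ by Fact~\ref{f:erg}(i). It follows that $\scal{y_n-q}{\bar Hq}^+\to0$ in probability.

By a diagonal argument, every subsequence of the integers has a further subsequence along which this convergence holds a.s.\ for all $q=q_i$ at once. Any weak cluster point $y$ of $(y_n)$ along that subsequence satisfies $\scal{y-q}{\bar Hq}\le0$ for $q=q_i$, hence for all $q$. Maximality gives $\bar Hy=0$, so $y\in C$ and $y=c$. Thus $y_n\weakly c$ a.s.\ along the subsequence, which proves (ii).

(iii): By the above, $\norm{y_n-c}\to0$ a.s.\ along a subsequence. The whole sequence $(\norm{y_n-c})$ is nonincreasing.

(iv): The shift is mixing, so $\EE\exp(\mathrm i\scal e{z_n+c})\to\EE\exp(\mathrm i\scal ez)\,\EE\exp(\mathrm i\scal ec)$ for every $e$. Combine this with (ii).
\end{proof}

In infinite dimensions, (ii) cannot be strengthened to almost sure weak convergence.

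\begin{example}
Let $(e_k)_{k\ge0}$ be an orthonormal basis of $X$. For $k\ge1$, follow the quarter circle from $e_k$ to $e_0$ and then the one from $e_0$ to $e_{k+1}$, in $L_k=2^{k+1}$ steps of angle $\alpha_k=\pi/L_k$. Call the points visited $c_{k,0},\dots,c_{k,L_k}$. Let $Q_{k,i}$ be the closed convex cone generated by $c_{k,i}$ and $\{e_j\mid j>k\}$. The vector $c_{k,i-1}-(\cos\alpha_k)c_{k,i}$ is orthogonal to $c_{k,i}$ and has nonpositive inner product with every $e_j$, $j>k$. Hence
\[
P_{Q_{k,i}}c_{k,i-1}=(\cos\alpha_k)\,c_{k,i}.
\]
Let the word $W_k$ consist of the projectors onto $Q_{k,1},\dots,Q_{k,L_k}$, applied in this order. It moves $e_k$ through a multiple of $e_0$ to $\lambda_ke_{k+1}$, where $\lambda_k=(\cos\alpha_k)^{L_k}$. It fixes every point of $\RR_+e_j$ for $j>k$. Note that $\lambda=\prod_k\lambda_k>0$.

Concatenate independent words, choosing $W_k$ with probability $p_k$ proportional to $4^{-k^2}$. The mean length is finite, so the resulting sequence of projectors has a stationary ergodic version, namely the tower over the Bernoulli shift of words. Since $\prod_k\big(p_k/\sum_{j\ge k}p_j\big)>0$, the following event has positive probability: a word starts at time $0$, and from then on the words make their first appearances in the order $W_1,W_2,\dots$. On this event the orbit of $x_0=e_1$ has the two weak cluster points $\lambda e_0$ and $0$, although $z=0$ is a stationary orbit.
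\end{example}

\section{The case $T_\omega=T_{A_\omega,B_\omega}$}\label{s:5}

In this section
\begin{equation}
\boxed{\begin{gathered}
\text{$A_\omega$ and $B_\omega$ are maximally monotone, with resolvents measurable in $\omega$,}\\
\text{$T_\omega=T_{A_\omega,B_\omega}$, and $\EE\norm{T_\omega0}<\infty$.}
\end{gathered}}
\end{equation}
Then \eqref{e:standing} holds with $\kappa=1$. We put $D_\omega=\dom A_\omega-\dom B_\omega$, $R_\omega=\ran A_\omega+\ran B_\omega$ and $A_n=A_{\theta^n\omega}$.

\begin{corollary}\label{c:DR}
Suppose that $A_\omega$ and $B_\omega$ are $3^*$ monotone. Then
\[
K=\overline{\EE\big[\,\overline{D_\omega\cap R_\omega}\,\big]}
\qquad\text{and}\qquad x_n/n\to-P_K(0)\quad\text{a.s.}
\]
Suppose in addition that $0\in\intr K$, and that either $\dim X<\infty$ or $\intr(D_\omega\cap R_\omega)\ne\varnothing$ on a set of positive probability. Then a stationary orbit exists, and Theorem~\ref{t:conv} applies.
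\end{corollary}

\begin{proof}
In view of Fact~\ref{f:moursi} and Theorems~\ref{t:drift} and~\ref{t:stab}, we only have to check that $\intr(D\cap R)\subseteq\ran M$ for a single pair. We follow the argument of Brezis and Haraux \cite{BH}. Let $w\in\intr(D\cap R)$, and let $x_\varepsilon$, $0<\varepsilon\le1$, be as in \eqref{e:tikh}.

For small $h$, write $w+h=a-b=a^*+b^*$ with $(a,b,a^*,b^*)\in\dom A\times\dom B\times\ran A\times\ran B$, and put $y=a+a^*$. By \cite[Lemma~2.1]{Moursi}, with $x'=2J_Ax-x$,
\[
\scal{x-y}{Mx-w-h}\ge\scal{J_Ax-a}{x-J_Ax-a^*}+\scal{J_Bx'-b}{x'-J_Bx'-b^*}.
\]
The right-hand side is bounded below in $x$, by $3^*$ monotonicity. So $\scal{x_\varepsilon-y}{h+\varepsilon x_\varepsilon}$ is bounded above. Since $\scal{x_\varepsilon-y}{x_\varepsilon}\ge-\norm y^2/4$, the same is true of $\scal{x_\varepsilon}h$. By the uniform boundedness principle, $(x_\varepsilon)$ is bounded. Thus $Mx_\varepsilon\to w$ as $\varepsilon\downarrow0$, and every weak cluster point $x$ satisfies $Mx=w$ by maximal monotonicity.
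\end{proof}

We turn to the shadow sequence. Item~(i) below is a random version of Svaiter's theorem \cite{Svaiter}. Item~(ii) corresponds to the computation of the drift of the shadows in \cite[Section~4]{Moursi}; see also \cite[Corollary~3.5]{BM21}.

\begin{theorem}[the shadow sequence]\
\begin{enumerate}
\item Let $z$ be a stationary orbit, and let $c$ be as in Theorem~\ref{t:conv}. Then $J_{A_n}x_n-J_{A_n}(z_n+c)\weakly0$ in probability. If $\dim X<\infty$, the convergence holds a.s.
\item If every $A_\omega$ is $3^*$ monotone, then $\norm{\frac1nJ_{A_n}x_n-P_{\rec\cdom A_n}(-v)}\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
For one pair $(A,B)$ and a point $x$, put $a=J_Ax$, $a^*=x-a$, $b=J_B(a-a^*)$ and $b^*=a-a^*-b$. Then $a^*\in Aa$, $b^*\in Bb$, and
\begin{equation}\label{e:lin}
a+a^*=x,\qquad a-b=a^*+b^*=Mx .
\end{equation}
The relations \eqref{e:lin} alone imply
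\begin{equation}\label{e:quad}
\scal a{a^*}+\scal b{b^*}=\scal{Mx}{x-Mx}.
\end{equation}

(i): We first recall the deterministic implication
\begin{equation}\label{e:demi}
x^j\weakly x\ \text{ and }\ Mx^j\to Mx\quad\Longrightarrow\quad J_Ax^j\weakly J_Ax .
\end{equation}
Indeed, the quadruples attached to the $x^j$ are bounded. Any weak cluster point $(a,a^*,b,b^*)$ of them satisfies \eqref{e:lin}, hence \eqref{e:quad}. Since $\scal{Mx^j}{x^j-Mx^j}\to\scal{Mx}{x-Mx}$, we may pass to the limit in the monotonicity inequality for $A\times B$. By maximality $a^*\in Aa$, that is, $a=J_Ax$.

Let $(e_i)$ be an orthonormal basis and put $|y|_{\rm w}=\sum_i2^{-i}|\scal{e_i}y|$. This norm induces the weak topology on bounded sets. Fix $e\in X$ and $\varepsilon>0$. Choose a compact set $Q$ and $r>0$ such that the event $\{c\in Q,\ \norm{x_0-z-c}<r\}$ has probability at least $1-\varepsilon$. Let $\Xi_\delta(\omega)$ be the supremum of $|\scal e{J_{A_\omega}(x+y)-J_{A_\omega}x}|$ over all $x$ and $y$ with
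\[
x\in z(\omega)+Q,\qquad\norm y<r,\qquad|y|_{\rm w}<\delta,\qquad\norm{M_\omega(x+y)-M_\omega x}<\delta .
\]
By \eqref{e:demi} and compactness, $\Xi_\delta\to0$ pointwise as $\delta\downarrow0$.

Now $M_n(z_n+c)=M_nz_n$ and $\norm{x_n-z_n-c}\le\norm{x_0-z-c}$. By Theorem~\ref{t:conv}(i) and (ii), for each fixed $\delta$ we therefore have
\[
|\scal e{J_{A_n}x_n-J_{A_n}(z_n+c)}|\le\Xi_\delta\circ\theta^n
\]
with probability at least $1-\varepsilon-o(1)$. The law of the right-hand side does not depend on $n$, and the first assertion follows. The second follows from Theorem~\ref{t:conv}(iii), as resolvents are nonexpansive.

(ii): Put $u=-v$. By Proposition~\ref{p:K}(i), $\sigma_{K_\omega}(u)<\infty$ a.s. Fix such an $\omega$ and drop it from the notation. We claim that
\begin{equation}\label{e:blow}
J_A(tu)/t\to P_{\rec\cdom A}\,u\qquad(t\to\infty).
\end{equation}
The quadruple attached to $x=tu$ has norm $O(t)$. By monotonicity, $\scal a{a^*}$ and $\scal b{b^*}$ are at least $-O(t)$. By \eqref{e:quad}, their sum is at most $t\sigma_{K_\omega}(u)$. So $|\scal a{a^*}|\le\beta t$ for some $\beta$ and all $t\ge1$.

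Let $(p,q)$ be a weak cluster point of $(a,a^*)/t$, so that $p+q=u$. Dividing the $3^*$ inequality by $t$ and passing to the limit gives
\[
(\forall y\in\dom A)(\forall y^*\in\ran A)\qquad\scal p{y^*}+\scal yq\le\beta .
\]
Hence $q\in(\rec\cdom A)^\ominus$ and $p\in(\rec\cran A)^\ominus$. The latter cone is contained in $\rec\cdom A$ by \cite[Lemma~3.2]{BM21}. Thus $\scal pq\le0$, and
\[
\norm u^2\le\norm p^2+\norm q^2\le\lim_{t\to\infty}\frac{\norm a^2+\norm{a^*}^2}{t^2}=\norm u^2 .
\]
It follows that $(p,q)$ is a strong limit along the same subsequence and that $\scal pq=0$. Moreau's decomposition now gives $p=P_{\rec\cdom A}\,u$, which proves \eqref{e:blow}.

Finally, $\norm{J_{A_n}x_n-J_{A_n}(nu)}\le\norm{x_n+nv}=o(n)$ a.s. The error in \eqref{e:blow} for $A_n$ at $t=n$ has the same law as the error for $A_\omega$ at $t=n$, so it tends to zero in probability.
\end{proof}

We close with the two standard uses of the algorithm.

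\begin{example}[random feasibility problems]\label{ex:feas}
Let $(A_\omega,B_\omega)=(N_{U_\omega},N_{V_\omega})$. Here $U_\omega$ and $V_\omega$ are nonempty closed convex subsets of the ball of radius $\rho(\omega)$ about $0$, and $\EE\rho^2<\infty$. Write $U=\EE[U_\omega]$ and $V=\EE[V_\omega]$. Then:
\begin{enumerate}
\item $K=U-V$. So $-x_n/n$ converges a.s.\ to the gap vector between $U$ and $V$.
\item If $\dim X<\infty$ and $0\in\intr(U-V)$, then a stationary orbit $z$ exists, even if $U_\omega\cap V_\omega=\varnothing$ for every $\omega$. Its mean shadow $\EE P_{U_\omega}z$ lies in $U\cap V$.
\item In the independent case, with data depending only on $\omega_0$, Proposition~\ref{p:clt} applies with $\tau=20\rho^2$.
\end{enumerate}
\end{example}

\begin{proof}
(i): By \cite[Example~3.5]{Moursi}, $K_\omega=U_\omega-V_\omega$. The measurable selections of $U_\omega$ form a bounded closed convex subset of $L^2(\Omega;X)$. So $U$ is convex and weakly compact, and likewise $V$. The proof of Proposition~\ref{p:K}(i), with $P_{U_\omega}q_i$ in place of $M_\omega q_i$, gives $\sigma_U=\EE\sigma_{U_\omega}$, and similarly for $V$. Hence $\sigma_K=\sigma_{U-V}$.

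(ii): Existence is Theorem~\ref{t:stab}(ii)(a). The vector $z-z\circ\theta=P_{U_\omega}z-P_{V_\omega}(2P_{U_\omega}z-z)$ is integrable, and its ergodic averages tend to zero in probability. So its mean is zero.

(iii): Write $v=\EE w$ with $w=\bar a-\bar b$, where $\bar a\in U_\omega$ and $\bar b\in V_\omega$ depend only on $\omega_0$. For $a=P_{U_\omega}x$ and $b=P_{V_\omega}(2a-x)$, the projection inequalities give $\scal x{a-\bar a}\ge-2\rho^2$ and $\scal x{b-\bar b}\le6\rho^2$. Hence
\[
\norm{T_\omega x}^2-\norm{x-w}^2\le-2\scal x{a-b-w}+\norm{a-b}^2\le20\rho^2.\qedhere
\]
\end{proof}

\begin{example}[stochastic optimization]
Let $\dim X<\infty$ and $(A_\omega,B_\omega)=(\partial f_\omega,\partial g_\omega)$, where $f_\omega$ and $g_\omega$ are proper, lower semicontinuous and convex, and $\dom f_\omega=X$. By \cite[Theorem~3.3]{Moursi}, $K_\omega=\overline{\dom f_\omega^*+\dom g_\omega^*}$. The support function of this set is the sum $\rec f_\omega+\rec g_\omega$ of the recession functions. By Proposition~\ref{p:K}(i),
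\[
0\in\intr K\quad\Longleftrightarrow\quad(\forall u\ne0)\quad\EE(\rec f_\omega+\rec g_\omega)(u)>0 .
\]
Suppose, for instance, that $f_\omega+g_\omega$ is nonnegative and jointly measurable, and that $F=\EE(f_\omega+g_\omega)$ is proper. By monotone convergence, the expectation above equals $(\rec F)(u)$. The condition then says that $F$ has a nonempty bounded set of minimizers. Under this condition the iterates and their shadows a.s.\ approach a stationary orbit and its shadows. No smoothness, strong convexity or smallness of the step size is needed.

If instead $X=\RR$, $f_\omega=0$ and $g_\omega(x)=\iota_{\RR_+}(x)-\xi(\omega)x$ with $\xi$ integrable, then $T_\omega x=(x+\xi(\omega))^+$ is the waiting-time recursion of a queue, and $K=\left]-\infty,-\EE\xi\right]$. The condition $0\in\intr K$ becomes Loynes's condition $\EE\xi<0$ \cite{Loynes}.
\end{example}

\begin{thebibliography}{99}
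\small

\bibitem{BPR} J.~Paeng, J.~Park and E.~K.~Ryu, Coordinate-update algorithms can efficiently detect infeasible optimization problems, arXiv preprint, 2023.

\bibitem{BBR} J.-B.~Baillon, R.~E.~Bruck and S.~Reich, On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces, \emph{Houston J. Math.} 4 (1978), 1--9.

\bibitem{B03} H.~H.~Bauschke, The composition of projections onto closed convex sets in Hilbert space is asymptotically regular, \emph{Proc. Amer. Math. Soc.} 131 (2003), 141--146.

\bibitem{BC} H.~H.~Bauschke and P.~L.~Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BHM} H.~H.~Bauschke, W.~L.~Hare and W.~M.~Moursi, On the range of the Douglas--Rachford operator, \emph{Math. Oper. Res.} 41 (2016), 884--897.

\bibitem{BM20} H.~H.~Bauschke and W.~M.~Moursi, On the minimal displacement vector of compositions and convex combinations of nonexpansive mappings, \emph{Found. Comput. Math.} 20 (2020), 1653--1666.

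\bibitem{BM21} H.~H.~Bauschke and W.~M.~Moursi, On the Douglas--Rachford algorithm for solving possibly inconsistent optimization problems, arXiv:2106.11547.

\bibitem{BH} H.~Brezis and A.~Haraux, Image d'une somme d'op\'erateurs monotones et applications, \emph{Israel J. Math.} 23 (1976), 165--186.

\bibitem{DF} P.~Diaconis and D.~Freedman, Iterated random functions, \emph{SIAM Rev.} 41 (1999), 45--76.

\bibitem{Edelstein} M.~Edelstein, The construction of an asymptotic center with a fixed-point property, \emph{Bull. Amer. Math. Soc.} 78 (1972), 206--208.

\bibitem{Elton} J.~H.~Elton, A multiplicative ergodic theorem for Lipschitz maps, \emph{Stochastic Process. Appl.} 34 (1990), 39--47.

\bibitem{FMP} B.~Figliaggi, E.~Matias and T.~Pereira, Stationary random iterations of Lipschitz maps: a generalized displacement condition for the existence of invariant structures, arXiv:2610.33829.

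\bibitem{Foster} F.~G.~Foster, On the stochastic matrices associated with certain queuing processes, \emph{Ann. Math. Statist.} 24 (1953), 355--360.

\bibitem{HLS} N.~Hermer, D.~R.~Luke and A.~Sturm, Nonexpansive Markov operators and random function iterations for stochastic fixed point problems, \emph{J. Convex Anal.} 30 (2023), 1073--1114.

\bibitem{KM} A.~Karlsson and G.~A.~Margulis, A multiplicative ergodic theorem and nonpositively curved spaces, \emph{Comm. Math. Phys.} 208 (1999), 107--123.

\bibitem{Kingman} J.~F.~C.~Kingman, The ergodic theory of subadditive stochastic processes, \emph{J. Roy. Statist. Soc. Ser. B} 30 (1968), 499--510.

\bibitem{LM} P.-L.~Lions and B.~Mercier, Splitting algorithms for the sum of two nonlinear operators, \emph{SIAM J. Numer. Anal.} 16 (1979), 964--979.

\bibitem{Loynes} R.~M.~Loynes, The stability of a queue with non-independent inter-arrival and service times, \emph{Proc. Cambridge Philos. Soc.} 58 (1962), 497--520.

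\bibitem{MS} C.~C.~Moore and K.~Schmidt, Coboundaries and homomorphisms for non-singular actions and a problem of H.~Helson, \emph{Proc. London Math. Soc.} 40 (1980), 443--475.

\bibitem{Moursi} W.~M.~Moursi, The range of the Douglas--Rachford operator in infinite-dimensional Hilbert spaces, arXiv preprint, June 2022.

\bibitem{Pazy} A.~Pazy, Asymptotic behavior of contractions in Hilbert space, \emph{Israel J. Math.} 9 (1971), 235--240.

\bibitem{SBH} A.~Salim, P.~Bianchi and W.~Hachem, A constant step stochastic Douglas--Rachford algorithm with application to non separable regularizations, \emph{Proc. IEEE ICASSP}, 2018.

\bibitem{Svaiter} B.~F.~Svaiter, On weak convergence of the Douglas--Rachford method, \emph{SIAM J. Control Optim.} 49 (2011), 280--287.

\end{thebibliography}

\end{document}
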